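# How Many Dimensions Does a Norm-based Discrepancy Bound Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning usually fits a model by minimizing a norm of its prediction error. This error controls the value error when value functions are Lipschitz, a property that fails for unstable systems over long horizons and that depends on how states are represented. We ask whether a change of representation can restore the bound, and we determine the dimension it requires.

Consider a controllable system with $d$ state variables, a nondegenerate reward, worst-case Lyapunov exponent $\lambda>0$ and effective horizon $H\ge1/\lambda$. Suppose the $p$-th power of the prediction error must bound the value error of every time-dependent policy in a small neighborhood of a reference policy. The least dimension of a bounded representation that achieves this is exactly $\lfloor pd\lambda H\rfloor+1$. For one policy and all smooth rewards, the least dimension lies between $phH$ and $phH+pd+1$, where $h$ is the topological entropy. Thus an arbitrarily small trust region can raise the dimension from a constant to a multiple of the horizon, and the squared loss needs twice the dimension of the unsquared loss, up to rounding.

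## 1 Introduction

Many model-based reinforcement learning (RL) methods encode the state as a vector and train a model to predict the next vector under a Euclidean loss (Gelada et al., 2019; Hansen et al., 2024). The standard justification is a discrepancy bound. If the value function is $L$-Lipschitz, then the gap between imagined and real return is at most $L$ times the discounted prediction error (Luo et al., 2019, Lemma 4.1).

Luo et al. point out two weaknesses of this bound. The Lipschitz assumption is strong, and the norm changes under a one-to-one transformation $\mathcal T$ of the state space, although the control problem does not. They respond with a loss that is invariant under $\mathcal T$. The freedom to choose $\mathcal T$ also suggests another question: *can the representation be chosen so that the norm-based bound is true, and how large must it be?*

For one policy and one reward, it suffices to append the value function to the state as an extra coordinate. However, a model is meant to be reused. In the framework of Luo et al., it must evaluate every policy near a reference policy. In multi-task settings, it must evaluate many rewards.

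Previous work gives sufficient conditions for Lipschitz values, which ask the dynamics to expand distances by less than $1/\gamma$ per step (Rachelson & Lagoudakis, 2010; Asadi et al., 2018; Gelada et al., 2019). With faster expansion, values are Hölder continuous in the given coordinates, and examples show that the exponent cannot be improved (Maran et al., 2023; Wang et al., 2023). These results leave open what the best representation can achieve.

Our main contribution is an exact answer. Write $H=1/\log(1/\gamma)$, and let the loss be the $p$-th power of the prediction error. For a fixed reward and a small neighborhood of policies, the least dimension is

$$\lfloor p\,d\,\lambda H\rfloor+1 ,$$

where $d$ is the state dimension and $\lambda$ is the worst-case Lyapunov exponent under the reference policy (Theorem 3.1). The formula holds for each system that meets three nondegeneracy conditions, including systems with a single actuator. It does not involve the reward.

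The factor $d$ may be surprising, since the system could have only one unstable direction and a reward that ignores all the others. It appears because weak feedback can copy an error in any direction into the unstable one.

For a single policy and all smooth rewards, the topological entropy $h$ takes the place of $d\lambda$ (Theorem 3.2). The two answers can be far apart. Section 6 gives a ten-dimensional system with $\gamma=0.99$ in which 11 dimensions suffice for one policy and every smooth reward. For one reward and an arbitrarily small neighborhood of that policy, exactly 95 are needed.

Finally, Appendix A shows that allowing an additive error or a little noise does not remove the threshold. Below it, the constant in the bound diverges polynomially as the error or the noise goes to zero.

## 2 Notations and Preliminaries

The state space $\mathcal S\subset\mathbb R^d$ is compact and convex, with nonempty interior. Actions lie in a Euclidean space, $M(s,a)$ is a deterministic model, $R(s,a)$ is a reward, and $\gamma\in(0,1)$ is the discount factor. We write $|\cdot|$ for the Euclidean norm and set $H=1/\log(1/\gamma)$, so that $\gamma^t=e^{-t/H}$.

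A policy is a sequence $\pi=(\pi_0,\pi_1,\dots)$ of maps from states to actions. Its value is

$$V^{\pi,R}(s)=\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad s_0=s,\quad a_t=\pi_t(s_t),\quad s_{t+1}=M(s_t,a_t).$$

We omit $R$ from the notation when it is fixed.

We fix a stationary reference policy $\pi_{\rm ref}$ and measure actions relative to it, replacing $M(s,a)$ by $M(s,\pi_{\rm ref}(s)+a)$ and likewise for $R$. Hence $\pi_{\rm ref}\equiv0$. The closed-loop map is $f(s)=M(s,0)$, and we assume $f(\mathcal S)\subset\mathcal S$. The neighborhood $\Pi_\delta$ consists of the policies for which every $\pi_t$ is $\delta$-Lipschitz and bounded in norm by $\delta$.

The worst-case Lyapunov exponent is

$$\lambda=\lim_{n\to\infty}\frac1n\log\max_{s\in\mathcal S}\|Df^n(s)\| .$$

By subadditivity, the limit is also the infimum over $n$. A single equilibrium with an eigenvalue of modulus above one makes $\lambda$ positive.

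A set is $(n,\epsilon_0)$-separated if any two of its points satisfy $\max_{0\le t<n}|f^ts-f^ts'|>\epsilon_0$. Let $\mathrm{sep}(X,n,\epsilon_0)$ be the largest size of such a subset of $X$, and let

$$h(X)=\lim_{\epsilon_0\to0}\limsup_{n\to\infty}\frac1n\log\mathrm{sep}(X,n,\epsilon_0).$$

The topological entropy is $h=h(\mathcal S)$.

Positive constants $c,C$ may change from line to line. They may depend on the system and on fixed parameters such as $\gamma,p,\delta$, but not on states, policies, or the scales $n,\epsilon$.

## 3 Framework and Main Results

Let $\mathcal F$ be a family of pairs $(\pi,R)$, and let $p>0$. We place two requirements on a one-to-one Borel map $\mathcal T:\mathcal S\to\mathbb R^N$. The first fixes its scale:

$$|\mathcal Ts|\le1\quad\text{for all }s\in\mathcal S. \tag{V1}$$

Luo et al. (2019, Proposition 4.2) also assume bounded states. The second requirement is the discrepancy bound itself. There must be $L<\infty$ such that, for every $(\pi,R)\in\mathcal F$ and every sequence $s_0,s_1,\ldots\in\mathcal S$ with $a_t=\pi_t(s_t)$,

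$$\Big|V^{\pi,R}(s_0)-\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big|\le L\sum_{t\ge0}\gamma^{t+1}\big|\mathcal TM(s_t,a_t)-\mathcal Ts_{t+1}\big|^p. \tag{V2}$$

Take $p=1$, let $M$ be the learned model, and average (V2) over real trajectories. The result is the norm-based bound of Luo et al. in the representation $\mathcal T$. One may equally take $M$ to be the true dynamics and the sequence to be an imagined rollout. The case $p=2$ is the mean-squared error.

We call $\mathcal T$ *$p$-valid* if it satisfies (V1) and (V2), and we let $N_p(\mathcal F)$ be the least dimension of a $p$-valid map. The choice of norm on $\mathbb R^N$ does not affect this number.

Our first theorem concerns one reward and the family $\mathcal F_\delta=\Pi_\delta\times\{R\}$. It uses three conditions.

* **(A1) Regularity.** Near $\mathcal S\times\{0\}$, the model $M$ is $C^1$ and the reward $R$ is Lipschitz. The set $f(\mathcal S)$ lies in the interior of $\mathcal S$, and $Df(s)$ is invertible for all $s\in\mathcal S$.
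* **(A2) Controllability.** There is $k$ such that, for every $s_0\in\mathcal S$, the map $(a_0,\dots,a_{k-1})\mapsto s_k$ has a surjective derivative at $0$.
* **(A3) Actions matter.** There is no $s\in\mathcal S$ at which $Q(s,a)=R(s,a)+\gamma V^{\pi_{\rm ref}}(M(s,a))$ is constant in $a$ on a neighborhood of $0$.

The invertibility in (A1) is automatic when $f$ is the time-one map of a smooth differential equation. We always take $\delta\le1$ small enough that actions of norm at most $2\delta$ keep the state in $\mathcal S$.

**Theorem 3.1.** *Assume (A1)–(A3) and $\lambda H\ge1$. For every $p>0$ and all sufficiently small $\delta>0$,*

$$N_p(\mathcal F_\delta)=\lfloor pd\lambda H\rfloor+1 .$$

*Moreover, a continuous $p$-valid map exists in dimension $d\lfloor p\lambda H\rfloor+d$, which is at most $N_p(\mathcal F_\delta)+d-1$.*

If $\lambda H<1$, the values are already Lipschitz for small $\delta$ (Lemma 4.4). So the Lipschitz assumption either holds in the given coordinates or fails in every bounded $d$-dimensional representation.

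The continuous map in the theorem applies one fixed curve to each coordinate and depends on the dynamics only through $\lambda$. Tailoring the representation to the dynamics and the reward therefore saves at most $d-1$ dimensions.

Our second theorem concerns the reference policy alone. Fix an integer $m\ge1$. Let $\mathcal F_{\rm one}$ contain the pairs $(\pi_{\rm ref},R)$ in which $R$ is a $C^m$ function of the state whose derivatives of orders $0,\dots,m$ have norm at most $1$.

**Theorem 3.2.** *Suppose $f$ is $C^\infty$ on a neighborhood of $\mathcal S$. For every $\gamma\in(0,1)$ and $p>0$,*

$$phH\le N_p(\mathcal F_{\rm one})\le phH+pd+1 .$$

*The lower bound only requires $f$ to be Lipschitz. For $p\ge1$, a continuous $p$-valid map exists in every dimension larger than $8p(hH+d)$.*

Neither lower bound uses the injectivity or measurability of $\mathcal T$, or any regularity of the dynamics in the new coordinates.

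## 4 Dimension Bounds

Section 4.1 reduces both theorems to counting states that have different values. Sections 4.2 and 4.3 carry out the count for the two families.

### 4.1 Reduction to the value metric

Let $\mathcal F$ be $\mathcal F_\delta$ or $\mathcal F_{\rm one}$. Define the pseudometric

$$\varrho(s,s')=\sup_{(\pi,R)\in\mathcal F}\big|V^{\pi,R}(s)-V^{\pi,R}(s')\big| ,$$

which does not depend on the representation.

**Proposition 4.1.** *If $\varrho(s,s')\le L|\mathcal Ts-\mathcal Ts'|^p$ for all $s,s'\in\mathcal S$, then (V2) holds. Conversely, (V2) implies this inequality for all $s\in f(\mathcal S)$ and $s'\in\mathcal S$.*

*Proof.* Let $V_t$ be the value of the shifted policy $(\pi_t,\pi_{t+1},\dots)$. The Bellman equation gives the pathwise form of the telescoping lemma of Luo et al.:

$$V_0(s_0)-\sum_t\gamma^tR(s_t,a_t)=\sum_t\gamma^{t+1}\big[V_{t+1}(M(s_t,a_t))-V_{t+1}(s_{t+1})\big]. \tag{4.1}$$

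Both families are closed under shifts, so the first claim follows.

For the converse, write $s=f(x)$. Apply (V2) to the policy $(\pi_{\rm ref},\pi_0,\pi_1,\dots)$ and to the sequence that begins with $x,s'$ and follows the model afterwards. Only the term $t=0$ survives on the right sides of (4.1) and (V2). Hence $|V^{\pi,R}(s)-V^{\pi,R}(s')|\le L|\mathcal Ts-\mathcal Ts'|^p$. ∎

Let $P(\epsilon)$ be the largest number of points of $f(\mathcal S)$ whose pairwise $\varrho$-distances are at least $\epsilon$.

**Lemma 4.2.** $\displaystyle N_p(\mathcal F)\ge p\,\limsup_{\epsilon\to0}\frac{\log P(\epsilon)}{\log(1/\epsilon)}$.

*Proof.* A $p$-valid map sends these points into the unit ball of $\mathbb R^N$, at mutual distances at least $(\epsilon/L)^{1/p}$. Comparing volumes gives $P(\epsilon)\le(1+2(L/\epsilon)^{1/p})^N$. ∎

Volume is the only obstruction, as the next lemma shows. Its proof is in Appendix B.1.

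**Lemma 4.3.** *Let $\omega$ be a metric that induces the usual topology on $\mathcal S$. Suppose that $C\epsilon^{-D}$ balls of $\omega$-radius $\epsilon$ cover $\mathcal S$ for every $\epsilon\le1$. If $N>pD$, there is a Borel map $\mathcal T:\mathcal S\to\mathbb R^N$ satisfying (V1) and*

$$|\mathcal Ts-\mathcal Ts'|^p\ge c\,\omega(s,s')\quad\text{for all }s,s'.$$

*If $p\ge1$ and $N>8pD$, the map can be chosen continuous.*

### 4.2 A neighborhood of policies

We begin with the upper estimate. It adapts the Hölder bounds of Maran et al. (2023) and Wang et al. (2023) so that they hold uniformly over $\Pi_\delta$. The proof is in Appendix B.2.

**Lemma 4.4.** *Assume (A1). If $\lambda H<1$, then $\varrho(s,s')\le C|s-s'|$ for small $\delta$. If $\lambda H\ge1$ and $\eta>0$, then for small $\delta$,*

$$\varrho(s,s')\le C|s-s'|^\alpha,\qquad \alpha=\frac1{(\lambda+\eta)H}.$$

The main step is a converse that holds in all $d$ directions. Given two nearby states, we steer the first onto the most unstable orbit. We then use feedback to push the second away along the fastest-growing direction.

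**Lemma 4.5 (Separation lemma).** *Assume (A1), (A2) and $\lambda>0$, and let $\delta>0$ be small. There are $\lambda'>\lambda$ and $r\in(0,1]$ with the following property. For each $n=qk$ with integer $q\ge2$, there is a set $E_n\subset f(\mathcal S)$ of at least $ce^{d\lambda'n}$ points, any two of which are driven to distance at least $r$, at some time $t\le n$, by some policy in $\Pi_\delta$.*

*Proof.* Write $A(x)=Df(x)$ and $B(x)=\partial_aM(x,0)$.

*Constants.* By (A1), there are $K\ge2$ and $r_0>0$ such that $\|A(x)^{\pm1}\|\le K$ on $\mathcal S$, and one step of any policy in $\Pi_\delta$ multiplies any distance of at most $r_0$ by a factor in $[1/K,K]$.

By (A2) and compactness, there is $c_0>0$ such that every orbit $x_j=f^j(x_0)$ in $\mathcal S$ and every row vector $\ell$ satisfy

$$\max_{0\le j<k}\big|\ell A(x_{k-1})\cdots A(x_{j+1})B(x_j)\big|\ge c_0|\ell|. \tag{4.2}$$

The implicit function theorem and compactness also give $r_1>0$ with the following property. If $s,x\in\mathcal S$ and $|s-x|\le r_1$, then $k$ actions of norm at most $\delta$ take $s$ to $f^k(x)$.

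Set $g=\delta c_0K^{-2k}/2$ and $\xi=gK^{-2k}/k$. Choose $r\le\min(r_0,1)$ so small that, for $x,y\in\mathcal S$,

$$|M(y,a)-f(x)-A(x)(y-x)-B(x)a|\le\xi|y-x|\quad\text{whenever }|a|\le|y-x|\le r. \tag{4.3}$$

*The orbit.* Choose $x_{-1}\in\mathcal S$ with $\|Df^{n+1}(x_{-1})\|\ge e^{\lambda(n+1)}$, and put $x_t=f^{t+1}(x_{-1})$. Let $\ell_n$ be a unit row vector with $|\ell_nDf^n(x_0)|=\|Df^n(x_0)\|$, and define $\ell_t=\ell_{t+1}A(x_t)$ for $t<n$. Then $|\ell_0|\ge e^{\lambda n}/K$.

Let $U$ be the image under $f$ of the points of $\mathcal S$ within distance $\min(r_0/2,r_1/K)$ of $x_{-1}$. Every point of $U$ is within $r_1$ of $x_0$.

*The policy.* Fix $s,s'\in U$. For $t<k$, take the $\pi_t$ to be constants that steer $s$ to $x_k$. Let $\Delta_t$ be the state reached from $s'$ at time $t$ minus the state reached from $s$. Changing the sign of all the $\ell_t$ if needed, assume $\ell_k\Delta_k\ge0$. For $k\le t<n$, set

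$$\pi_t(y)=\delta\min(|y-x_t|,1)\,e_t,$$

where $e_t$ is a unit vector with $\ell_{t+1}B(x_t)e_t=|\ell_{t+1}B(x_t)|$. Set $\pi_t=0$ for $t\ge n$. This policy lies in $\Pi_\delta$, and the trajectory from $s$ equals $x_t$ for $t\ge k$.

*Growth.* Suppose $|\Delta_t|<r$ for all $t\le n$, and let $J_t=\ell_t\Delta_t$. For $k\le t<n$, inequality (4.3) gives

$$J_{t+1}\ge J_t+\big(\delta|\ell_{t+1}B(x_t)|-\xi|\ell_{t+1}|\big)|\Delta_t| .$$

Sum this over $k$ consecutive steps starting at $t$. Within such a window, $|\ell_j|$ and $|\Delta_j|$ stay within a factor $K^k$ of $|\ell_t|$ and $|\Delta_t|$. By (4.2), some step $j$ of the window has $|\ell_{j+1}B(x_j)|\ge c_0|\ell_{t+k}|$. Therefore, for $k\le t\le n-k$,

$$J_{t+k}\ge J_t+\big(\delta c_0K^{-2k}-k\xi K^{2k}\big)|\ell_t||\Delta_t|=J_t+g|\ell_t||\Delta_t| .$$

The first window gives $J_{2k}\ge g|\ell_k||\Delta_k|\ge gK^{-2k-1}e^{\lambda n}|s-s'|$. Since $|\ell_t||\Delta_t|\ge J_t$, each later window multiplies $J$ by at least $1+g$. With $\lambda'=\lambda+k^{-1}\log(1+g)$, we obtain

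$$r>|\Delta_n|\ge J_n\ge ce^{\lambda'n}|s-s'| .$$

So there is a constant $C$ such that every pair in $U$ at distance at least $\tau=Ce^{-\lambda'n}$ can be driven to distance $r$ by time $n$.

*Counting.* By convexity of $\mathcal S$, the set whose image defines $U$ has volume bounded below, uniformly in $x_{-1}$. It therefore contains $c\tau^{-d}$ points at mutual distances at least $K\tau$. Their images are at mutual distances at least $\tau$, and they form $E_n$. ∎

It remains to turn separated states into different values for the given reward.

**Proposition 4.6.** *Assume also (A3). Then $P(\epsilon)\ge c\,\epsilon^{-d\lambda'H}$ for all small $\epsilon$.*

*Proof.* The function $Q$ is continuous. Hence the oscillation of $Q(y,\cdot)$ over $\{|v|\le\delta r\}$ is continuous in $y$. It is positive by (A3), so it is at least some $2\mu>0$ on all of $\mathcal S$.

Take distinct $s,s'\in E_n$, and a policy that brings them to states $y,y'$ with $|y-y'|\ge r$ at a time $t\le n$. For $|v|\le\delta r$, let $\pi^v$ follow that policy before time $t$, use

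$$\pi^v_t(z)=v\max\big(0,\,1-|z-y'|/r\big)$$

at time $t$, and follow $\pi_{\rm ref}$ afterwards. Then $\pi^v\in\Pi_\delta$. Since $\pi^v_t(y)=0$ and $\pi_t^v(y')=v$,

$$V^{\pi^v}(s')-V^{\pi^v}(s)=\gamma^tQ(y',v)+(\text{a term independent of }v).$$

For some $v$, this has absolute value at least $\mu\gamma^n$. Thus $P(\mu e^{-n/H})\ge ce^{d\lambda'n}$ for $n=2k,3k,\dots$. The claim follows because $P$ is nonincreasing. ∎

*Proof of Theorem 3.1.* Lemma 4.2 and Proposition 4.6 give $N_p\ge pd\lambda'H>pd\lambda H$. This is the lower bound.

For the upper bound, choose $\eta>0$ so small that the exponent $\alpha$ of Lemma 4.4 satisfies

$$pd/\alpha<\lfloor pd\lambda H\rfloor+1\qquad\text{and}\qquad p/\alpha<\lfloor p\lambda H\rfloor+1 .$$

The metric $\omega(s,s')=|s-s'|^\alpha$ has covering exponent $D=d/\alpha$, and $\varrho\le C\omega$ for small $\delta$. Lemma 4.3 and Proposition 4.1 give a $p$-valid map in dimension $\lfloor pd\lambda H\rfloor+1$.

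For the continuous map, rescale $\mathcal S$ into the unit cube. Apply to each coordinate a continuous curve $\Gamma$ in $\mathbb R^{\lfloor p\lambda H\rfloor+1}$ with $|\Gamma x-\Gamma x'|\ge c|x-x'|^{\alpha/p}$, and rescale the result into the unit ball. Theorem C.1 provides such a curve if $\alpha/p<1$. Otherwise a line segment works. ∎

### 4.3 A single policy

With the policy fixed, we can no longer act at a chosen time. A stationary reward sees only the discounted distribution of visited states, so the contributions of different times may cancel. We show that the visited states nevertheless determine the orbit, up to polynomially many possibilities.

**Proposition 4.7.** *Let $f$ be Lipschitz and $\mathcal F=\mathcal F_{\rm one}$. For nonempty $X\subset\mathcal S$, let $P_X(\epsilon)$ be defined as $P(\epsilon)$ with $X$ in place of $f(\mathcal S)$. Then*

$$\limsup_{\epsilon\to0}\frac{\log P_X(\epsilon)}{\log(1/\epsilon)}\ge h(X)H .$$

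*Proof.* Let $K\ge2$ be a Lipschitz constant of $f$. Fix $\eta,\epsilon_0>0$, and let $E\subset X$ be a largest $(n,\epsilon_0)$-separated set. Put $\tau=e^{-\eta n}$, and choose $n_0$ with $\gamma^{n_0}/(1-\gamma)\le1/2$.

Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le1=\chi(0)$. For a suitable constant $c_1>0$, all the rewards

$$R_y(z)=c_1\tau^m\chi\big((z-y)/\tau\big)$$

belong to the family. Set $\epsilon_n=c_1\tau^m\gamma^n/2$.

Suppose $\varrho(s,s')<\epsilon_n$. We claim that each $f^ts'$ with $t<n$ lies within $\tau$ of some $f^js$ with $j<n+n_0$. If not, take the reward $R_y$ with $y=f^ts'$. The value at $s'$ is at least $2\epsilon_n$. The value at $s$ is at most $c_1\tau^m\gamma^{n+n_0}/(1-\gamma)\le\epsilon_n$. This contradicts $\varrho(s,s')<\epsilon_n$.

Now fix $s$, and let $b=\lfloor\eta n/(2\log K)\rfloor$. To each $s'\in E$ with $\varrho(s,s')<\epsilon_n$, attach the list of indices $j$ given by the claim at the times $t=0,b,2b,\ldots<n$. Two points with the same list are within $2\tau$ of each other at these times. At every time $t<n$ they are therefore within $2\tau K^b\le2e^{-\eta n/2}$. For large $n$ this is less than $\epsilon_0$, so the two points coincide.

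Hence an open $\varrho$-ball of radius $\epsilon_n$ contains at most $(n+n_0)^{\lceil n/b\rceil}\le n^C$ points of $E$. Greedy selection gives $P_X(\epsilon_n)\ge|E|/n^C$. Finally, $\log(1/\epsilon_n)=(m\eta+1/H)n+O(1)$. Let $n\to\infty$, and then let $\eta$ and $\epsilon_0$ tend to $0$. ∎

The matching covering bound comes from Yomdin's theory and is proved in Appendix B.3.

**Proposition 4.8.** *Let $f$ be $C^\infty$ and let $\omega(s,s')=\sum_{t\ge0}\gamma^t|f^ts-f^ts'|$. For every $D>hH+d$, there is $C$ such that $C\epsilon^{-D}$ balls of $\omega$-radius $\epsilon$ cover $\mathcal S$ for all $\epsilon\le1$.*

*Proof of Theorem 3.2.* Partition $\mathcal S$ into finitely many cells of diameter at most $\epsilon_0$. An $(n+1,\epsilon_0)$-separated subset of one cell is mapped injectively by $f$ to an $(n,\epsilon_0)$-separated set. So $h(f(\mathcal S))=h$, and the lower bound follows from Lemma 4.2 and Proposition 4.7.

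The rewards are $1$-Lipschitz, so $\varrho\le\omega$. The metric $\omega$ is continuous and dominates the Euclidean metric, so it induces the usual topology. Both upper bounds now follow from Proposition 4.8, Lemma 4.3 and Proposition 4.1. ∎

**Remark 4.9.** The obstruction persists if one discards unlikely states. Let $\nu$ be an ergodic invariant measure with entropy $h_\nu$. Every set $X$ with $\nu(X)>0$ has $h(X)\ge h_\nu$ (Katok, 1980). By Proposition 4.7, the inequality $\varrho(s,s')\le L|\mathcal Ts-\mathcal Ts'|^p$ on any such set already forces $N\ge ph_\nu H$.

## 5 Additional Related Work

Timor et al. (2026) observe that representations with smaller Lipschitz constants tighten bounds on the return error. Our results give the dimension at which a finite constant first becomes possible. Dong et al. (2020) construct simple dynamics with highly complex value functions. Wang et al. (2023) show that the Hölder exponent $1/(\lambda H)$ is attained at one state of a scalar example. Proposition 4.6 gives a lower bound for every system satisfying (A1)–(A3) with $\lambda>0$, in every representation.

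Value-aware losses (Farahmand et al., 2017) and bisimulation metrics (Ferns et al., 2004) compare states by their consequences, as $\varrho$ does. Castro et al. (2023) give approximate Euclidean embeddings of such a metric for finite MDPs. To our knowledge, the least dimension needed for a discrepancy bound has not been determined before.

Several of our tools come from dynamical systems. Entropy is classically bounded by the dimension times the logarithm of the Lipschitz constant; see Fathi (1989). This yields a lower bound of order $hH$ for latent dynamics that are assumed to be $1/\gamma$-Lipschitz. Proposition 4.7 needs no such assumption. Entropy at exponentially shrinking scales is studied by Ben Ovadia & Rodriguez Hertz (2023), and Dong & Qiao (2026) bound its topological version with Yomdin's theory. Proposition 4.8 is an estimate of that known kind. The use of small perturbations to turn a solution toward the fastest-growing direction goes back to Millionshchikov (1969), for linear equations.

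Lemma 4.3 combines standard coding ideas with random embeddings in the style of Hunt & Kaloshin (1999).

## 6 A Worked Example

Let $\mathcal S=[-2,2]^d$, $\beta>1$ and $\pi_{\rm ref}=0$, and take

$$M(s,a)=\big(\tanh(\beta s^{(1)}),\,s^{(2)}/2,\dots,s^{(d)}/2\big)+a,\qquad R(s,a)=s^{(1)} .$$

The first coordinate is bistable. The others contract and do not enter the reward. Conditions (A1) and (A2) are immediate, and (A3) holds because $V^{\pi_{\rm ref}}$ is strictly increasing in $s^{(1)}$. We have $\lambda=\log\beta$. We also have $h=0$, since $f$ is a product of monotone interval maps.

For $d=10$, $\beta=1.1$ and $\gamma=0.99$, we get $\lambda H\approx9.483$. The theorems give the following least dimensions.

| | Norm loss ($p=1$) | Squared loss ($p=2$) |
|---|---|---|
| One policy, all smooth rewards | at most 11 | at most 21 |
| One reward, small neighborhood of policies | exactly 95 | exactly 190 |

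Here the second row holds even if only *stationary* policies are allowed. Choose $r\le1/2$ so small that $\tanh(\beta\,\cdot)$ has slope at least $\beta-\delta/4$ on $[-2r,2r]$, and $|s-f(s)|\le\delta/2$ for $|s|\le r$. Take distinct $s,s'$ of norm at most $r$, with $s'^{(1)}\ge s^{(1)}$. Use the policy

$$\pi(y)=s-f(s)+\tfrac\delta2\min(|y-s|,1)\,(1,0,\dots,0),$$

under which $s$ is a fixed point.

Let $z_t$ be the first coordinate of the trajectory from $s'$, minus $s^{(1)}$. Then

$$z_t\ge0,\qquad z_1\ge\tfrac\delta2|s-s'|,\qquad z_{t+1}\ge(\beta+\delta/4)\min(z_t,r).$$

With $\lambda'=\log(\beta+\delta/4)$, it follows that $z_t\ge r$ at some time $t\le C+\log(1/|s-s'|)/\lambda'$. Hence

$$V^\pi(s')-V^\pi(s)=\sum_t\gamma^tz_t\ge c|s-s'|^{1/(\lambda'H)} .$$

Apply (V2) to the sequence that begins with $s,s'$ and then follows the model. It bounds the left side by $L|\mathcal Ts-\mathcal Ts'|^p$. The volume argument of Lemma 4.2 then gives $N\ge pd\lambda'H>pd\lambda H$.

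## 7 Conclusions

A change of representation can make the norm-based discrepancy bound valid for unstable systems, at a dimension that grows at most linearly with the horizon. The cost per unit of horizon is the topological entropy for one policy and all rewards. It is $d\lambda$ once the bound must cover a neighborhood of policies. The cost is also proportional to the exponent of the loss, which gives a comparison between the norm and the squared norm that does not depend on the choice of coordinates.

The results have three limits. Theorem 3.1 uses time-dependent policies, and we proved its stationary version only for the example of Section 6. In Theorem 3.2, the sharp upper bound uses a discontinuous map, and we do not know whether the factor 8 for continuous maps can be removed. Finally, we determined when $L$ is finite, but not how it grows with $H$ above the threshold or whether training finds a valid representation.

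## A Refined Bounds

Below the critical dimension, one can still ask for a bound with an additive error. Let $L_N(\epsilon)$ be the infimum of the constants $L$ for which some $\mathcal T:\mathcal S\to\mathbb R^N$ satisfies (V1) and

$$\varrho(s,s')\le L|\mathcal Ts-\mathcal Ts'|^p+\epsilon\quad\text{for all }s,s'. \tag{A.1}$$

By (4.1), this implies (V2) with the extra term $\gamma\epsilon/(1-\gamma)$.

**Proposition A.1.** *In the setting of Theorem 3.1, let $N<pd\lambda H$ and $\eta>0$. For small $\delta$ and all small $\epsilon$,*

$$c\,\epsilon^{1-pd\lambda H/N}\le L_N(\epsilon)\le C\,\epsilon^{1-pd(\lambda+\eta)H/N}.$$

*Proof.* Under (A.1), points at $\varrho$-distance at least $2\epsilon$ have images at distance at least $(\epsilon/L)^{1/p}$. So $P(2\epsilon)\le(1+2(L/\epsilon)^{1/p})^N$, and Proposition 4.6 gives the lower bound.

For the upper bound, let $p'=N/(d(\lambda+\eta)H)<p$. Lemma 4.4 with $\eta/2$ and Lemma 4.3 with $p'$ give a map with $\varrho(s,s')\le C|\mathcal Ts-\mathcal Ts'|^{p'}$. Whenever $\varrho(s,s')>\epsilon$,

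$$\varrho(s,s')\le\epsilon^{1-p/p'}\varrho(s,s')^{p/p'}\le C\epsilon^{1-p/p'}|\mathcal Ts-\mathcal Ts'|^p .\qquad∎$$

Now add random noise of norm at most $\sigma\le\delta$ to each action, and let $V_\sigma^\pi$ be the expected return. Let $\alpha$ be the exponent of Lemma 4.4.

**Corollary A.2.** *In the same setting, suppose $\mathcal T$ satisfies (V1) and $|V_\sigma^\pi(s)-V_\sigma^\pi(s')|\le L|\mathcal Ts-\mathcal Ts'|^p$ for all $s,s'$ and all $\pi\in\Pi_\delta$. Then, for small $\sigma$,*

$$L\ge c\,\sigma^{-\alpha(pd\lambda H/N-1)} .$$

*Proof.* At any given state, the noise changes the reward and the next state by at most $C\sigma$. Applying (4.1) and Lemma 4.4 along the noisy trajectory gives $|V_\sigma^\pi-V^\pi|\le C\sigma^\alpha$. Hence (A.1) holds with $\epsilon=2C\sigma^\alpha$, and Proposition A.1 applies. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.3

Rescale $\omega$ so that $\mathcal S$ has diameter at most $1$. It suffices to construct bounded maps, since they can be rescaled to satisfy (V1).

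**The Borel map.** Choose $D<D'<N/p$. We first encode each state by one real number, and then spread the digits of that number over $N$ coordinates.

Let $Y_j$ be a $2^{-j}$-net with $|Y_j|\le C2^{jD}$, where $Y_0$ is a single point. Give each point of $Y_{j+1}$ a parent in $Y_j$ within distance $2^{-j}$. This defines a finitely branching tree, whose infinite branches form a compact space.

Each branch $z=(z_j)$ converges to a point $e(z)$ with $\omega(e(z),z_j)\le2^{1-j}$, and $e$ is continuous. It is also onto. Indeed, given $s$, take the ancestors of the point of $Y_j$ nearest to $s$ and pass to a diagonal subsequence as $j\to\infty$.

Order each level so that the children of an earlier parent come earlier. Define

$$u(z)=\sum_j2^{-jD'}\,\mathrm{rank}_j(z_j),$$

where $\mathrm{rank}_j$ is the position in level $j$. The series converges uniformly because $D'>D$. For two branches, all nonzero differences of ranks have the same sign. Moreover, $z_j\ne z'_j$ whenever $2^{2-j}<\omega(e(z),e(z'))$. Taking the least such $j$ gives

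$$|u(z)-u(z')|\ge\big(\omega(e(z),e(z'))/8\big)^{D'} .$$

The function $G(s)=\min\{u(z):e(z)=s\}$ is lower semicontinuous, and hence Borel. After rescaling, it takes values in $[0,1)$ and satisfies $|G(s)-G(s')|\ge c\,\omega(s,s')^{D'}$.

Expand $x\in[0,1)$ in base $2^N$, and identify its $i$-th digit with a vector $w_i\in\{0,1\}^N$. Put

$$\Gamma x=\sum_{i\ge1}\theta^iw_i,\qquad\theta=2^{-N/(pD')}<\tfrac12 .$$

If $x$ and $x'$ first differ in digit $i$, then $|x-x'|\le2^{-N(i-1)}$ and

$$|\Gamma x-\Gamma x'|\ge\theta^i\,\frac{1-2\theta}{1-\theta}\ge c|x-x'|^{1/(pD')} .$$

So $\mathcal T=\Gamma\circ G$ has the required property.

**The continuous map.** Now let $\theta=1/(2p)$, and choose $\theta'<\theta$ with $N\theta'>4D$.

For each $j\ge1$, apply Theorem C.2 to a net whose mesh is a small constant times $4^{-j}$. Extend each resulting function to $\mathcal S$ with the same Lipschitz constant. This gives at most $Cj^2$ functions $\phi_{ji}$ that are $1$-Lipschitz for $\omega$ and satisfy

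$$\max_i|\phi_{ji}(s)-\phi_{ji}(s')|\ge c2^{-j}/j\quad\text{whenever }\omega(s,s')\ge2^{-j-1}.$$

Let $\zeta_{ji},\zeta'_{ji}$ be independent and uniform on $[-1,1]^N$, and set

$$\mathcal Ts=\sum_{j\ge1}2^{-\theta j}\sum_i\Big(\zeta_{ji}\cos\big(2^{j-1}\phi_{ji}(s)\big)+\zeta'_{ji}\sin\big(2^{j-1}\phi_{ji}(s)\big)\Big).$$

Every realization satisfies

$$|\mathcal Ts-\mathcal Ts'|\le C\sum_j2^{-\theta j}j^2\min\big(1,2^j\omega(s,s')\big)\le C_1\omega(s,s')^{\theta'}. \tag{B.1}$$

Fix a pair with $\omega(s,s')\in[2^{-j-1},2^{2-j}]$. Some phase at level $j$ differs between $s$ and $s'$ by an amount in $[c/j,2]$. Its sine or cosine therefore differs by at least $c/j$. Conditioning on all the other coefficients gives

$$\Pr\big(|\mathcal Ts-\mathcal Ts'|\le t\big)\le\big(Cj2^{\theta j}t\big)^N .$$

Take $t_j=\kappa2^{-j/p}$ with $\kappa>0$ small. Apply a union bound over all such pairs in a net of mesh $(t_j/(4C_1))^{1/\theta'}$, and then over $j$. The probability that some pair at some level $j$ has images within $t_j$ is at most

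$$\sum_jCt_j^{-2D/\theta'}\big(Cj2^{\theta j}t_j\big)^N\le C\kappa^{N-2D/\theta'}\sum_jj^N2^{-j(N-4D/\theta')/(2p)} .$$

This is less than $1$ for small $\kappa$. Fix a realization with no such pair.

For small $\kappa$, the mesh at level $j$ is at most $2^{-j-2}$. So any pair with $\omega(s,s')\in(2^{-j},2^{1-j}]$ is approximated by one of the net pairs considered at level $j$. By (B.1), $|\mathcal Ts-\mathcal Ts'|\ge t_j/2\ge c\,\omega(s,s')^{1/p}$. ∎

### B.2 Proof of Lemma 4.4

Fix $\eta>0$, and choose $b$ with $\max_{\mathcal S}\|Df^b\|<e^{(\lambda+\eta)b}$. Let $\Delta_t$ be the difference between the trajectories from $s'$ and $s$ under some $\pi\in\Pi_\delta$.

If $\delta$ and $|s-s'|$ are small, both trajectories stay close to $f^t(s)$ for $t\le b$. Since $M$ is $C^1$ and $\pi_t$ is $\delta$-Lipschitz, we can write $\Delta_{t+1}=(Df(f^ts)+Z_t)\Delta_t$ for $t<b$. Here $\|Z_t\|\to0$ uniformly as $\delta$ and $|s-s'|$ tend to $0$. Hence $|\Delta_b|\le e^{(\lambda+\eta)b}|\Delta_0|$ for small $\delta$ and nearby pairs. Subdividing the segment from $s$ to $s'$ extends this to all pairs.

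Iterating gives $|\Delta_t|\le Ce^{(\lambda+\eta)t}|s-s'|$ for all $t$, and therefore

$$\varrho(s,s')\le C\sum_{t\ge0}e^{-t/H}\min\big(1,\,e^{(\lambda+\eta)t}|s-s'|\big).$$

If $\lambda H<1$, choose $\eta$ with $\lambda+\eta<1/H$ and sum the geometric series. If $\lambda H\ge1$, split the sum at $t=\log(1/|s-s'|)/(\lambda+\eta)$. Both parts are geometric, and each is at most $C|s-s'|^\alpha$. ∎

### B.3 Proof of Proposition 4.8

Extend $f$ from $\mathcal S$ to a compactly supported $C^\infty$ map of $\mathbb R^d$, with Lipschitz constant $K\ge2$. Fix integers $\nu\ge2$ and $b\ge1$. For small $\epsilon_0$, the map $F(z)=f^b(\epsilon_0z)/\epsilon_0$ has derivatives of orders $1,\dots,\nu$ bounded by $K^b$, because the rescaling multiplies the $i$-th derivative by $\epsilon_0^{i-1}$.

For $x\in\mathcal S$, let

$$W_q(x)=\big\{z:\ |F^i(z)-F^i(x/\epsilon_0)|\le1\text{ for }0\le i\le q\big\}.$$

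We claim that $W_q(x)$ is covered by the images of at most $2^d(C_\nu K^{bd/\nu})^q$ maps $\varphi:[0,1]^d\to\mathbb R^d$, where $C_\nu$ depends only on $\nu$ and $d$, with two properties:

* $F^i\circ\varphi$ is $1$-Lipschitz for $0\le i\le q$;
* the derivatives of $F^q\circ\varphi$ of orders $1,\dots,\nu$ have norm at most $1$.

For $q=0$, use translates of the unit cube. For the inductive step, the chain rule bounds the $\nu$-th derivative of $F\circ(F^q\circ\varphi)$ by $K^b$ times a constant depending on $\nu$ and $d$. Apply Theorem C.3 to this map and to the unit ball around $F^{q+1}(x/\epsilon_0)$. Replacing $\varphi$ by the resulting maps $\varphi\circ\psi$ proves the claim.

Let $n=qb$ and $\eta>0$. A maximal $(n+1,\epsilon_0)$-separated subset of $\mathcal S$ has at most $Ce^{(h+\eta)n}$ points $x$, and the corresponding sets $\epsilon_0W_q(x)$ cover $\mathcal S$. For each of the maps $\varphi$ and each $t\le n$, the map $f^t\circ(\epsilon_0\varphi)$ is $\epsilon_0K^b$-Lipschitz.

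Cut the domain of each $\varphi$ into $\lceil\gamma^{-n}\rceil^d$ equal cubes. The image of one cube under $\epsilon_0\varphi$, intersected with $\mathcal S$, has $\omega$-diameter at most

$$\frac{\epsilon_0K^b\sqrt d+\operatorname{diam}\mathcal S}{1-\gamma}\,\gamma^n .$$

The number of pieces is at most $C\gamma^{-nD_0}$, where

$$D_0=d+H\Big(h+\eta+\frac{\log C_\nu}{b}+\frac{d\log K}{\nu}\Big).$$

Choose $\eta$ small, then $\nu$ large, and then $b$ large, so that $D_0\le D$. Consecutive scales $\gamma^{qb}$ differ by a constant factor, so the covering bound holds for all $\epsilon\le1$. ∎

## C Toolbox

We use the following published results.

**Theorem C.1** (Assouad, 1983). *Let $0<\theta<1$, and let $n>1/\theta$ be an integer. There is a curve $\Gamma:[0,1]\to\mathbb R^n$ with $c|x-y|^\theta\le|\Gamma x-\Gamma y|\le C|x-y|^\theta$ for all $x,y$.*

**Theorem C.2** (Bourgain, 1985; Matoušek, 1996). *On every metric space $(Y,\omega)$ with $n\ge2$ points, there are $O(\log^2n)$ real $1$-Lipschitz functions $\phi_i$ such that $\max_i|\phi_i(y)-\phi_i(y')|\ge c\,\omega(y,y')/\log n$ for all $y,y'$. The constants are absolute.*

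**Theorem C.3** (Yomdin, 1987; Gromov, 1987; see also Burguet, 2018, Lemma 6). *Let $G:[0,1]^d\to\mathbb R^d$ be $C^\nu$, and let $\mathcal B$ be a ball of radius $1$. Then $G^{-1}(\mathcal B)$ is covered by the images of at most $C(\nu,d)\max(1,\|D^\nu G\|_\infty)^{d/\nu}$ maps $\psi:[0,1]^d\to[0,1]^d$ of class $C^\nu$, such that the derivatives of $\psi$ and of $G\circ\psi$ of orders $1,\dots,\nu$ have norm at most $1$.*
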